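# WHEN THE SPECTRAL BULK DETERMINES THE STABLE STEP SIZE OF A DEEP NETWORK

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable learning rate of a wide network is often estimated from the edge of a limiting spectral distribution. In two-layer networks this estimate can miss an outlier. We determine when it is correct for deep Gaussian networks on the edge of chaos, with depth $L$ and width $n$ growing together. The answer depends on the slope $V'$ of the forward variance map at its positive fixed point, which the bulk does not record.

If $V'<1$, the bulk prediction is asymptotically exact throughout $1\ll L\ll n$. We compute the Jacobian norm and the critical step, of order $L^{-2}$, with sharp constants. If $V'=1$ and the activation is not homogeneous, a diverging number of outliers reduces the critical step to order $L^{-3}$. At depth of order $n^{1/3}$ these outliers have a random limit, described for the Jacobian by a Schrödinger operator with white-noise potential. Critically initialized GELU belongs to the second class. Subtracting a constant from it preserves the bulk and moves it to the first.

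## 1 Introduction

Mean-field theory places a deep network on the edge of chaos by making a typical perturbation keep its size across layers (Poole et al., 2016). Free probability then predicts the singular value distribution of the Jacobian, whose squared upper edge grows linearly with depth (Pennington et al., 2017). That calculation treats the derivative gates as independent of the weights.

Anonymous (2027) showed that the neglected dependence can affect training. Their two-layer networks share a limiting neural tangent kernel (NTK) spectrum, but an outlier changes the critical step by a constant factor. Each layer contributes a rank-one correction, so their analysis is a finite-rank perturbation problem at fixed depth. With growing depth, these corrections can interact. This leads to our question:

> *Does depth absorb the corrections into the bulk, or do they accumulate and change the scale of the stable step?*

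Both outcomes occur. The correction in each layer acts on the direction of the hidden activation. A perturbation can enter this direction, follow it for several layers, and leave it again. While it follows the activation, it is multiplied by approximately $V'$ per layer. For $V'<1$ these passages are short and their total effect is negligible. For $V'=1$ they span the network and add up to an integral operator in the depth variable.

The table summarizes the asymptotics. The constants $\kappa,\bar q,\alpha,\beta$ are explicit and are defined in Section 3.

| Regime | Depth | Squared Jacobian norm | Critical step |
|---|---|---|---|
| $V'<1$, or homogeneous activation | $1\ll L\ll n$ | $e\kappa L$ | $1.757/(\bar q\kappa L^2)$ |
| $V'=1$, not homogeneous | $1\ll L\ll n^{1/3}$ | $(2\alpha\beta L/\pi)^2$ | $15.67/(\bar q\alpha^2\beta^2L^3)$ |
| $V'=1$, not homogeneous | $L\asymp n^{1/3}$ | random multiple of $L^2$ | random multiple of $L^{-3}$ |

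The last row holds on the event that the variance stays near its fixed point. If $V''\ne0$, the probability of this event tends to zero when $L\gg n^{1/3}$.

## 2 Related Work

At fixed depth, Yang (2020) justifies the free-probability calculation of the Jacobian bulk. Berlyand et al. (2026) identify its edge with the limiting norm for ReLU. Anonymous (2027) uses Gaussian conditioning (Bolthausen, 2014) to separate a reference matrix from a finite-rank correction, and computes the outliers for two layers. We use their decomposition and their notion of local stability. Hayase & Karakida (2021) study the bulk of the same single-input kernel for orthogonal weights.

Joint depth and width limits of extreme singular values are known for products of independent complex Gaussian matrices (Akemann et al., 2019; Liu et al., 2023). A sign symmetry reduces ReLU Jacobians to independent products (Hanin & Nica, 2020), but it does not apply to general activations. Our reference NTK is a matrix Kesten recursion of the kind studied by Gautié et al. (2021). To locate its edge we compare a spherical integral with its expectation, an idea taken from Guionnet & Husson (2020).

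Roberts et al. (2022) include $V'=1$ in their definition of criticality and identify the half-stable critical points of GELU and SiLU. Their theory and that of Hanin (2024) organize finite-width effects by $L/n$. Li et al. (2022) obtain possibly explosive diffusions on that scale for shaped activations. For our scalar variance recursion, the exponent $1/3$ is the classical one for a noisy tangent bifurcation (Eckmann et al., 1981; Hirsch et al., 1982). Our contribution is the limiting spectrum of the Jacobian and NTK, including their dependence on the forward pass.

## 3 Theoretical analysis

Let $\phi$ be Lipschitz, with almost-everywhere derivative $\phi'$. For a deterministic input $h_0\in\mathbb R^n$, set

$$W_\ell=\frac{\sigma_w}{\sqrt n}G_\ell,\qquad z_\ell=W_\ell h_{\ell-1}+\sigma_bb_\ell,\qquad h_\ell=\phi(z_\ell),\qquad 1\le\ell\le L.$$

The entries of $G_\ell\in\mathbb R^{n\times n}$ and $b_\ell\in\mathbb R^n$ are independent standard Gaussians, and all are trained. Define

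$$D_\ell=\operatorname{diag}\phi'(z_\ell),\qquad A_\ell=D_\ell W_\ell,\qquad q_\ell=\sigma_b^2+\sigma_w^2\|h_{\ell-1}\|^2/n.$$

For any sequence, $A_{t:s}$ means $A_t\cdots A_s$, and empty products equal one. The input Jacobian and the NTK of $h_L$ are

$$J=A_{L:1},\qquad \Theta=\sum_{\ell=1}^Lq_\ell A_{L:\ell+1}D_\ell^2A_{L:\ell+1}^*. \tag{1}$$

For loss $\frac12\|h_L-y\|^2$ at an interpolating target, linearized gradient descent has critical step $\eta^*=2/\lambda_1(\Theta)$. Eigenvalues $\lambda_j$ and singular values $s_j$ are listed in decreasing order.

With $Z\sim\mathcal N(0,1)$, put

$$V(q)=\sigma_b^2+\sigma_w^2\mathbb E\phi(\sqrt qZ)^2,\qquad \chi(q)=\sigma_w^2\mathbb E\phi'(\sqrt qZ)^2.$$

Both functions are smooth for $q>0$. Throughout, the network starts at a positive fixed point on the edge of chaos:

$$q_1=q_*=V(q_*)>0,\qquad \chi(q_*)=1. \tag{2}$$

Derivatives $V',V'',\chi'$ without an argument are evaluated at $q_*$. Write $z=\sqrt{q_*}Z$ and

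$$\bar q=q_*/\sigma_w^2,\qquad \kappa=\sigma_w^4\mathbb E\phi'(z)^4.$$

We call $\phi$ *homogeneous* if $\phi(tx)=t\phi(x)$ for all $t>0$.

### 3.1 An attracting fixed point makes the bulk edge exact

Let $\xi_*=\max_{\vartheta>0}2\vartheta^2/\cosh^2\vartheta=0.8784\ldots$

**Theorem 3.1.** *Suppose that $V'<1$ or that $\phi$ is homogeneous. If $L\to\infty$, $L/n\to0$ and $1\le i=o(n/L)$, then in probability*

$$\frac{\lambda_i(JJ^*)}{L}\longrightarrow e\kappa,\qquad \frac{\lambda_i(\Theta)}{L^2}\longrightarrow\frac{\bar q\kappa}{\xi_*}. \tag{3}$$

*In particular, $L^2\eta^*\to2\xi_*/(\bar q\kappa)$.*

The theorem covers ReLU. It also covers tanh at every edge-of-chaos point with $\sigma_b>0$, since there $V'=1+\sigma_w^2\mathbb E[\phi\phi'']<1$.

### 3.2 A marginal fixed point creates outliers

Now suppose $V'=1$, and define

$$\alpha^2=\frac{\sigma_w^2\mathbb E[\phi(z)^2\phi'(z)^2]}{\mathbb E\phi(z)^2},\qquad \beta^2=2(q_*-\sigma_b^2)\chi',\qquad \sigma^2=\sigma_w^4\operatorname{Var}\big(\phi(z)^2\big).$$

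Appendix A shows that $\alpha>0$, and that $\beta>0$ unless $\phi$ is homogeneous.

For $\theta\ge0$ and a standard Brownian motion $\mathcal B$, let

$$dX=\tfrac12V''X^2\,dt+\sigma\sqrt\theta\,d\mathcal B,\qquad X(0)=0. \tag{4}$$

Denote its explosion time by $\zeta$ and set $Y(t)=\int_0^tX$. On $\{\zeta>1\}$, define

$$\Omega_J(s)=e^{\chi'Y(s)},\qquad \Omega_\Theta(s)=\int_0^se^{\chi'(Y(s)-Y(u))}\,du.$$

For $\bullet\in\{J,\Theta\}$, let $\mathcal K_\bullet$ be the operator on $L^2[0,1]$ given by

$$(\mathcal K_\bullet f)(t)=\alpha\beta\,e^{\chi'(Y(1)-Y(t))/2}\int_0^te^{V''(Y(t)-Y(s))}\sqrt{\Omega_\bullet(s)}\,f(s)\,ds. \tag{5}$$

Fix a sufficiently small $\delta>0$ and let $\mathcal S_n=\{\max_{\ell\le L+1}|q_\ell-q_*|\le\delta\}$.

**Theorem 3.2.** *Suppose $V'=1$ and $L\to\infty$.*

*(a) If $L^3/n\to\theta<\infty$, then $\mathbb P(\mathcal S_n)\to\mathbb P(\zeta>1)>0$. Conditionally on $\mathcal S_n$, and jointly for any finite set of indices $j$,*

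$$\frac{s_j(J)}L\Longrightarrow s_j(\mathcal K_J),\qquad \frac{\lambda_j(\Theta)}{L^3}\Longrightarrow\bar q\,s_j(\mathcal K_\Theta)^2, \tag{6}$$

*where the limits are conditioned on $\zeta>1$.*

*(b) If $L^3/n\to0$, the limits (3) hold with $i=L+1$.*

*(c) If $L^3/n\to\infty$ and $V''\ne0$, then $\mathbb P(\mathcal S_n)\to0$.*

Part (b) shows that the bulk edge is unchanged. When $\beta>0$, the leading eigenvalues of $JJ^*$ and $\Theta$ exceed it by a factor of order $L$.

**Corollary 3.3.** *Assume the setting of Theorem 3.2(a), with $\phi$ not homogeneous.*

*(a) If $\theta=0$, then in probability*

$$\frac{s_j(J)}L\to\frac{2\alpha\beta}{(2j-1)\pi},\qquad \frac{\lambda_j(\Theta)}{L^3}\to\frac{4\bar q\alpha^2\beta^2}{9\,\mathsf j_j^2},$$

*where $\mathsf j_j$ is the $j$th positive zero of the Bessel function $J_{-1/3}$.*

*(b) If $\theta>0$, both $s_1(\mathcal K_J)$ and $s_1(\mathcal K_\Theta)$ have unbounded support. Put $\nu=V''-\chi'/2$. Then*

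$$s_j(\mathcal K_J)=\alpha\beta\,e^{\chi'Y(1)/2}\mu_j^{-1/2},$$

*where $\mu_1\le\mu_2\le\cdots$ are the eigenvalues of the form $\int_0^1(u'-\nu Xu)^2$ on $\{u\in H^1[0,1]:u(0)=0\}$.*

This form defines the random Schrödinger operator

$$-\frac{d^2}{dt^2}+\nu\sigma\sqrt\theta\,\dot{\mathcal B}+\nu\big(\nu+\tfrac12V''\big)X^2.$$

### 3.3 Expansion along the forward pass

We treat the two matrices in (1) together. Let $\mathcal J=[A_{L:\ell+1}\Gamma_\ell]_{\ell=0}^L$ be a block row matrix, with the following choices.

- **Jacobian case:** $\Gamma_0=I$ and all other $\Gamma_\ell$ vanish. Then $\mathcal J\mathcal J^*=JJ^*$.
- **NTK case:** $\Gamma_0=0$ and $\Gamma_\ell=\sqrt{q_\ell/(\bar qL)}\,D_\ell$. Then $\mathcal J\mathcal J^*=\Theta/(\bar qL)$.

Condition on all $y_\ell=W_\ell h_{\ell-1}$ and $b_\ell$. Put $e_\ell=h_\ell/\|h_\ell\|$, let $\Pi_\ell=I-e_\ell e_\ell^*$ for $\ell<L$, and let $\Pi_L=I$. The forward pass observes $W_\ell$ only on $e_{\ell-1}$. Therefore, as in Anonymous (2027, Proposition D.1),

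$$A_\ell=c_\ell e_{\ell-1}^*+B_\ell,\qquad c_\ell=\frac{D_\ell y_\ell}{\|h_{\ell-1}\|},\qquad B_\ell=\frac{\sigma_w}{\sqrt n}D_\ell\widetilde G_\ell\Pi_{\ell-1}, \tag{7}$$

with conditionally independent standard Gaussian matrices $\widetilde G_\ell$. The reference matrix is $\mathcal J_0=[B_{L:\ell+1}\Gamma_\ell]_\ell$.

With $T_\ell=\sigma_w\Pi_\ell D_\ell$, define the forward statistics

$$r_\ell=\langle e_\ell,c_\ell\rangle,\qquad \alpha_\ell=\sigma_w\|D_\ell e_\ell\|,\qquad \beta_\ell=\|\Pi_\ell c_\ell\|,$$

$$\chi_\ell=\tfrac1n\operatorname{Tr}T_\ell^*T_\ell,\qquad \kappa_\ell=\tfrac1n\operatorname{Tr}(T_\ell^*T_\ell)^2,\qquad \omega_\ell=\tfrac1n\|\Pi_\ell\Gamma_\ell\|_F^2.$$

Let $M$ and $\widehat M$ be lower triangular $L\times L$ matrices with

$$M_{ts}=r_{t-1:s},\qquad \widehat M_{ts}=\beta_t\sqrt{\chi_{L:t+1}}\;M_{ts}\;\alpha_{s-1}\Big(\sum_{\ell\le s-2}\omega_\ell\chi_{s-2:\ell+1}\Big)^{1/2}.$$

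The first column of $\widehat M$ is zero.

**Proposition 3.4.** *Let $L\to\infty$ and $L=o(n)$. Condition on forward passes with $h_\ell\ne0$, $q_\ell+\|c_\ell\|\le C$ and $C^{-1}\le\chi_{t:s}\le C$. Then $\operatorname{rank}(\mathcal J-\mathcal J_0)\le L$, and the following hold.*

*(a) If $\max_\ell|r_\ell|\le r$ for a constant $r<1$, then $\|\mathcal J-\mathcal J_0\|=o_{\mathbb P}(\sqrt L)$.*

*(b) If $|M_{ts}|\le C$ and $L^3\le Cn$, then $s_j(\mathcal J)=s_j(\widehat M)+o_{\mathbb P}(L)$ for each fixed $j$.*

*In both cases, $\|\mathcal J\|_F^2/n=\sum_\ell\omega_\ell\chi_{L:\ell+1}+o_{\mathbb P}(1)$.*

Thus $O(L)$ numbers from one forward pass predict the outliers of an individual network, even when their limit is random.

### 3.4 Outliers survive a narrow output layer

Append a trained affine layer with $d$ outputs and the same scaling. Its NTK is $\Theta^{\rm out}=W_{L+1}\Theta W_{L+1}^*+q_{L+1}I_d$. In the two-layer model of Anonymous (2027), an outlier survives only if $d$ is proportional to the width. Depth lowers this requirement to $d\asymp n/L^2$.

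**Theorem 3.5.** *In the setting of Theorem 3.1, if $dL/n\to0$, then $\|\Theta^{\rm out}/(q_*L)-I_d\|\to0$ in probability. In the setting of Theorem 3.2(a), if $dL^2/n\to\gamma\in(0,\infty)$, then under the same conditioning*

$$\frac{\lambda_j(\Theta^{\rm out})}{q_*L}\Longrightarrow\Omega_\Theta(1)+\gamma\,s_j(\mathcal K_\Theta)^2.$$

## 4 Example: GELU and its shifts

Let $\phi(x)=x\Phi(x)$, where $\Phi$ is the Gaussian distribution function. Gaussian integration gives

$$V'(q)-\chi(q)=\frac{\sigma_w^2\,q(2+3q-q^2)}{2\pi(1+q)^2(1+2q)^{3/2}}.$$

Hence (2) holds with $V'=1$ at the critical initialization of Roberts et al. (2022):

$$q_*=\tfrac12(3+\sqrt{17}),\qquad \sigma_w^2\approx1.983,\qquad \sigma_b^2\approx0.173.$$

Fix $c\in(0,1]$ and replace $\phi$ by $\phi-c$. Keep $\sigma_w$ and $q_*$, and take bias variance $q_*-\sigma_w^2\mathbb E(\phi(z)-c)^2$. This variance is positive because $c<2\mathbb E\phi(z)\approx1.33$.

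**Corollary 4.1.** *At every fixed depth, these two networks have the same limiting Jacobian and NTK spectral distributions. If $1\ll L\ll n^{1/3}$, their critical steps satisfy*

$$\frac1L\,\frac{\eta^*(\phi-c)}{\eta^*(\phi)}\longrightarrow\frac{4\xi_*\alpha^2\beta^2}{9\,\mathsf j_1^2\,\kappa}>0$$

*in probability, where $\alpha,\beta$ are the constants of GELU.*

For GELU, $\beta^2\approx0.063$ is small, so a large separation requires substantial depth.

## 5 Conclusion

At a positive fixed point on the edge of chaos with $V'\le1$, the bulk gives the correct leading critical step precisely when $V'<1$ or the activation is homogeneous. In the remaining case, the dependence between weights and gates changes the depth exponent of the step, and finite-width randomness appears at depth $n^{1/3}$.

These results concern one input and local linear stability. They do not cover repelling fixed points or the fixed point $q_*=0$ of tanh without biases.

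## References

G. Akemann, Z. Burda, and M. Kieburg. From integrable to chaotic systems: universal local statistics of Lyapunov exponents. *EPL*, 126, 2019.

Anonymous. Same spectral bulk, different stable step sizes in wide neural networks. Submission to ICLR, 2027.

L. Berlyand, R. Sarapin, Y. Shmalo, V. Slavin, and S. Sodin. Randomly initialized autoencoders: fixed points and edge-of-chaos. *arXiv:2608.14638*, 2026.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325, 2014.

J.-P. Eckmann, L. Thomas, and P. Wittwer. Intermittency in the presence of noise. *Journal of Physics A*, 14, 1981.

S. Ethier and T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

T. Gautié, J.-P. Bouchaud, and P. Le Doussal. Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential. *Journal of Physics A*, 54, 2021.

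A. Guionnet and J. Husson. Large deviations for the largest eigenvalue of Rademacher matrices. *Annals of Probability*, 48, 2020.

B. Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. *Journal of Machine Learning Research*, 25, 2024.

B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 376, 2020.

T. Hayase and R. Karakida. The spectrum of Fisher information of deep networks achieving dynamical isometry. *AISTATS*, 2021.

J. Hirsch, B. Huberman, and D. Scalapino. Theory of intermittency. *Physical Review A*, 25, 1982.

M. Li, M. Nica, and D. Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. *NeurIPS*, 2022.

D.-Z. Liu, D. Wang, and Y. Wang. Lyapunov exponent, universality and phase transition for products of random matrices. *Communications in Mathematical Physics*, 399, 2023.

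J. Pennington, S. Schoenholz, and S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry. *NeurIPS*, 2017.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

D. Roberts, S. Yaida, and B. Hanin. *The Principles of Deep Learning Theory*. Cambridge University Press, 2022.

G. Yang. Tensor Programs III: neural matrix laws. *arXiv:2009.10685*, 2020.

## Organization of the appendix

Appendix A analyzes the forward pass. Appendix B proves Proposition 3.4. Appendix C locates the edge of the reference matrix. Appendix D combines these results.

## A The forward pass

### A.1 Layer statistics

Take $\delta<(q_*-\sigma_b^2)/2$, and stop all processes once $|q_\ell-q_*|>\delta$. Given the earlier layers, the coordinates of $(y_\ell,z_\ell)$ are independent copies of a centered Gaussian pair $(y,z)$. Its covariances are $\operatorname{Var}z=q_\ell$ and $\operatorname{Var}y=\operatorname{Cov}(y,z)=v:=q_\ell-\sigma_b^2$. Regressing $y$ on $z$ and differentiating the Gaussian expectations gives

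$$\sigma_w^2\mathbb E[\phi(z)\phi'(z)y]=vV'(q_\ell),\qquad \sigma_w^2\mathbb E[\phi'(z)^2y^2]=v\chi(q_\ell)+2v^2\chi'(q_\ell). \tag{8}$$

At the fixed point, $v=\sigma_w^2\mathbb E\phi(z)^2$ and

$$V'=\frac{\sigma_w^2}{2q_*}\mathbb E[\phi(z)^2(Z^2-1)]\ge-\frac12.$$

When $V'=1$, Equation (8) yields $\beta^2=\mathbb E(\phi'(z)y-\phi(z))^2/\mathbb E\phi(z)^2$. If $\sigma_b>0$, then $y$ is not determined by $z$, so $\beta>0$. If $\sigma_b=0$, then $\beta=0$ forces $x\phi'(x)=\phi(x)$ almost everywhere, which means that $\phi$ is homogeneous. Finally, $\alpha=0$ would make $\phi^2$ constant, contradicting (2).

Define $\tilde r_\ell=r_\ell\|h_\ell\|/\|h_{\ell-1}\|$ and $\tilde\chi_\ell=\sigma_w^2\operatorname{Tr}D_\ell^2/n=\chi_\ell+O(1/n)$. By (8),

$$q_{\ell+1}=V(q_\ell)+m_\ell,\qquad \tilde r_\ell=V'(q_\ell)+m_\ell',\qquad \tilde\chi_\ell=\chi(q_\ell)+m_\ell''. \tag{9}$$

Each error is a conditionally centered average of $n$ independent subexponential variables. For $L\le n$, Bernstein's inequality bounds all errors by $n^{-1/2}\log n$ with probability tending to one. Doob's inequality bounds their partial sums by $O_{\mathbb P}(\sqrt{L/n})$.

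The other statistics are, up to $O(1/n)$, continuous functions of averages of the same kind. Thus, whenever $\max_\ell|q_\ell-q_*|\to0$, we have uniformly in $\ell$ and in probability

$$r_\ell\to V',\qquad \alpha_\ell\to\alpha,\qquad \kappa_\ell\to\kappa,\qquad \|c_\ell\|^2\to1+2(q_*-\sigma_b^2)\chi'. \tag{10}$$

If $V'=1$, it follows that $\beta_\ell^2=\|c_\ell\|^2-r_\ell^2\to\beta^2$ for $\ell<L$.

### A.2 The attracting case

**Lemma A.1.** *If $V'<1$ and $L=o(n)$, then $\max_\ell|q_\ell-q_*|\to0$ and $\max_{s\le t}|\chi_{t:s}-1|\to0$ in probability.*

*Proof.* Choose $\delta$ so that $V$ is a contraction on $[q_*-\delta,q_*+\delta]$, and put $x_\ell=q_\ell-q_*$. By (9), $\max|x_\ell|\le Cn^{-1/2}\log n$ with probability tending to one. The second moment of $x_\ell$ on the event of no earlier stopping is $O(1/n)$. Summing (9) gives

$$(1-V')\sum_{\ell\le t}x_\ell=-x_{t+1}+\sum_{\ell\le t}m_\ell+O\Big(\sum_{\ell\le t}x_\ell^2\Big)=o_{\mathbb P}(1),$$

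uniformly in $t\le L$. Now sum the expansion

$$\log\chi_\ell=\chi'x_\ell+m_\ell''+O\big(x_\ell^2+(m_\ell'')^2+1/n\big).\qquad\square$$

### A.3 The marginal case

Put $X^n(t)=L(q_{\lfloor tL\rfloor+1}-q_*)$ and $Y^n(t)=\int_0^tX^n$.

**Lemma A.2.** *In the setting of Theorem 3.2(a), $\mathbb P(\mathcal S_n)\to\mathbb P(\zeta>1)$. Conditionally on $\mathcal S_n$, $X^n$ converges in law, uniformly on $[0,1]$, to $X$ conditioned on $\zeta>1$. Moreover, uniformly in $s\le t$,*

$$\begin{aligned}\log r_{t:s}&=V''\,[Y^n(t/L)-Y^n(s/L)]+o_{\mathbb P}(1),\\ \log\chi_{t:s}&=\chi'\,[Y^n(t/L)-Y^n(s/L)]+o_{\mathbb P}(1).\end{aligned} \tag{11}$$

*Proof.* Let $\tau_R^n$ and $\tau_R$ be the exit times of $X^n$ and $X$ from $(-R,R)$. Before $\tau_R^n$, a step of $X^n$ has conditional mean $(\frac12V''(X^n)^2+o(1))/L$, variance $(\sigma^2\theta+o(1))/L$, and fourth moment $O(L^{-2})$. The diffusion approximation for Markov chains (Ethier & Kurtz, 1986, Section 7.4) gives convergence of the stopped processes and exit times, for all but countably many $R$.

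On $\{\tau_R^n>1\}$, Equation (11) follows by expanding the logarithms in (9). The ratios $r_\ell/\tilde r_\ell$ telescope, and their product tends to one. Since $\{\tau_R^n>1\}\subset\mathcal S_n$ for large $n$, it remains to prove

$$\lim_{R\to\infty}\limsup_n\mathbb P(\mathcal S_n,\ \tau_R^n\le1)=0. \tag{12}$$

If $V''=0$ or $\theta=0$, then $\zeta=\infty$ and (12) follows. Otherwise we may assume $V''>0$, by reflecting $X$. Choose $\delta$ so that $V(q)-q\ge V''(q-q_*)^2/4$ for $|q-q_*|\le\delta$.

Let $N^n$ be the stopped martingale part of $X^n$. By Doob's inequality, $\sup|N^n|\le R/8$ outside an event of probability $O(R^{-2})$. Suppose this bound and $\mathcal S_n$ hold. Then $Q=X^n-N^n$ is nondecreasing, so an exit must occur through $R$. After the exit, $Q\ge7R/8$ and $Q/2\le X^n\le\delta L$. Each further step increases $Q$ by at least $cQ^2/L$, and hence decreases $1/Q$ by at least $c'/L$. This forces $\tau_R^n\ge1-C/R$. The limit in (12) is therefore at most $\mathbb P(\zeta=1)$.

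To see that this probability vanishes, fix the Brownian bridge $\mathcal B(t)-t\mathcal B(1)$. Suppose two values of $\mathcal B(1)$ give solutions $X<\widetilde X$ that both explode at time one. Both are then asymptotic to $2/(V''(1-t))$. Their difference satisfies $\Delta'\ge\frac12V''(X+\widetilde X)\Delta$, so $\Delta\ge(1-t)^{-2+o(1)}$, a contradiction. Thus at most one value of $\mathcal B(1)$ gives $\zeta=1$. $\square$

## B Proof of Proposition 3.4

All expectations in this appendix are conditional on the forward pass. The hypotheses give $\sum_\ell\|\Gamma_\ell\|^2\le C$.

### B.1 Moments of Gaussian products

Let $\rho_\ell=\|T_\ell g_\ell\|^2/n$, with independent standard Gaussian vectors $g_\ell$. Applying the matrices one at a time gives, for deterministic $x$,

$$\|\Pi_tB_{t:s}x\|^2\overset d=\|\Pi_{s-1}x\|^2\rho_{t:s},\qquad \|D_sB_{t:s+1}^*x\|^2\overset d=\|D_tx\|^2\rho_{t-1:s}. \tag{13}$$

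The second identity holds jointly in $s$. Replacing the leftmost matrix $\Pi_t$ or $D_s$ by another deterministic matrix changes only the last Gaussian quadratic form.

Write $\rho_\ell/\chi_\ell=\sum_ia_ig_i^2$, where $\sum a_i=1$, $0\le a_i\le C/n$ and $\sum a_i^2=\kappa_\ell/(\chi_\ell^2n)$. Since $x^k\le e^{k(x-1)}$, for $k=o(n)$ we have

$$\mathbb E(\rho_\ell/\chi_\ell)^k\le\prod_i\frac{e^{-ka_i}}{\sqrt{1-2ka_i}}=\exp\Big((1+O(k/n))\frac{\kappa_\ell k^2}{\chi_\ell^2n}\Big). \tag{14}$$

The products in (13) thus have bounded moments of every fixed order and variance $O(L/n)$.

For $P=B_{t:s}$ and an independent standard Gaussian vector $g$,

$$\mathbb E\|P\|^{2k}\le\frac{\mathbb E\|Pg\|^{2k}}{\mathbb Eg_1^{2k}}\le(Cn/k)^ke^{CLk^2/n}.$$

Taking $k=\lceil n/L\rceil\to\infty$ gives, for each fixed $p$,

$$\mathbb E\|B_{t:s}\|^{2p}\le(CL)^p. \tag{15}$$

By Minkowski's inequality, the same bound holds for $\mathcal J_0$ and its analogues at earlier layers.

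### B.2 Entrance and exit vectors

Define

$$u_t=B_{L:t+1}c_t,\qquad v_s=\big(\mathbf 1_{\ell<s}\,\Gamma_\ell^*B_{s-1:\ell+1}^*e_{s-1}\big)_{\ell=0}^L.$$

By (13), their squared norms have bounded moments, variance $O(L/n)$, and means

$$\bar u_t^2=\beta_t^2\chi_{L:t+1},\qquad \bar v_s^2=\alpha_{s-1}^2\sum_{\ell\le s-2}\omega_\ell\chi_{s-2:\ell+1}+\|\Gamma_{s-1}^*e_{s-1}\|^2. \tag{16}$$

We claim that, for $t<t'$ and $s<s'$,

$$\mathbb E\langle u_t,u_{t'}\rangle^2+\mathbb E\langle v_s,v_{s'}\rangle^2\le CL/n. \tag{17}$$

Indeed, with $P'=[\mathbf 1_{\ell<s}B_{s-1:\ell+1}\Gamma_\ell]_\ell$,

$$\langle u_t,u_{t'}\rangle=\langle B_{t'}B_{t'-1:t+1}c_t,\ B_{L:t'+1}^*u_{t'}\rangle,\qquad \langle v_s,v_{s'}\rangle=\langle B_sP'v_s,\ B_{s'-1:s+1}^*e_{s'-1}\rangle.$$

Each has the form $\langle B_ix,x'\rangle$ with $x,x'$ independent of $B_i$. Its conditional variance is at most $C\|x\|^2\|x'\|^2/n$. Equation (15) and Hölder's inequality give (17).

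### B.3 Expansion by runs

Substitute (7) into $\mathcal J$. Each term is indexed by the set of layers at which the rank-one summand is selected. Call the maximal intervals of this set its *runs*, and let $\mathcal J_m$ be the sum of the terms with $m$ runs. The term with runs $[s_1,t_1]<\dots<[s_m,t_m]$ equals

$$\Big(\prod_{i=1}^mM_{t_is_i}\Big)\Big(\prod_{i<m}e_{s_{i+1}-1}^*B_{s_{i+1}-1:t_i+1}c_{t_i}\Big)u_{t_m}v_{s_1}^*. \tag{18}$$

The range of $\mathcal J-\mathcal J_0$ lies in the span of the $u_t$, which proves the rank bound.

Distinct terms are orthogonal for the expected Frobenius inner product, because the $B_\ell$ are independent and symmetric in law. The random factors in (18) use disjoint sets of layers. Each scalar factor has second moment at most $C/n$. Consequently,

$$\mathbb E\|\mathcal J_m\|_F^2\le n\big(C\|M\|_F^2/n\big)^m,\qquad m\ge1. \tag{19}$$

In case (a), $\|M\|_F^2=O(L)$. In case (b), $\|M\|_F^2=O(L^2)$. Both are $o(n)$. Hence $\sum_{m\ge2}\mathcal J_m$ has norm $o_{\mathbb P}(\sqrt L)$ in (a) and $o_{\mathbb P}(L)$ in (b). Also $\|\mathcal J-\mathcal J_0\|_F^2=o_{\mathbb P}(n)$. Applying (13) to the columns of $\mathcal J_0$ now proves the Frobenius norm assertion.

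It remains to analyze $\mathcal J_1=\sum_{s\le t}M_{ts}u_tv_s^*$.

### B.4 Short runs: part (a)

Let $S_k=\sum_sM_{s+k-1,s}u_{s+k-1}v_s^*$ collect the runs of length $k$. Replace each $B_i$ by $\varepsilon_iB_i$, with independent uniform signs. This preserves the joint law. Block $\ell$ of the $s$th summand is multiplied by

$$\Big(\prod_{i>\ell}\varepsilon_i\Big)\eta_s,\qquad \eta_s=\varepsilon_s\cdots\varepsilon_{s+k-1}.$$

The first factor does not depend on $s$ and does not affect singular values. The $\eta_s$ are independent uniform signs, since each involves a new variable $\varepsilon_{s+k-1}$.

In $\mathbb E\operatorname{Tr}(S_kS_k^*)^2$, only terms whose four indices agree in pairs therefore remain. At most $L$ terms have all indices equal. Each of the other terms, of which there are at most $3L^2$, contains an inner product covered by (17). Cauchy–Schwarz gives

$$\mathbb E\|S_k\|^4\le Cr^{4(k-1)}\big(L+L^2\sqrt{L/n}\big).$$

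Summing the fourth roots over $k$ yields $\mathbb E\|\mathcal J_1\|=o(\sqrt L)$. This proves (a).

### B.5 Long runs: part (b)

Here $\|\mathcal J_0\|=O_{\mathbb P}(\sqrt L)$ is negligible. Write $\mathcal J_1=\mathbf UM\mathbf V^*$, where $\mathbf U,\mathbf V$ have columns $u_t,v_s$. Put $\bar U=\operatorname{diag}(\bar u_t)$ and $\bar V=\operatorname{diag}(\bar v_s)$. Section B.2 gives

$$\mathbb E\|\mathbf U^*\mathbf U-\bar U^2\|_F^2\le CL^3/n\le C,$$

so $\|\mathbf U\|=O_{\mathbb P}(1)$.

Under the sign changes above, $\langle u_t,u_{t'}\rangle$ is multiplied by $\prod_{t<i\le t'}\varepsilon_i$. These inner products are thus uncorrelated for distinct pairs $t<t'$. For any deterministic unit vector $x$, Equation (17) controls the off-diagonal terms and Minkowski's inequality controls the diagonal ones, giving

$$\mathbb E\big[x^*(\mathbf U^*\mathbf U-\bar U^2)x\big]^2\le CL/n. \tag{20}$$

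The same statements hold for $\mathbf V$, with the signs $\prod_{s\le i<s'}\varepsilon_i$.

Fix $k$. Since $\|M/L\|_F\le C$, there are deterministic $L\times k$ matrices $P,Q$ of bounded norm with $\|M/L-PQ^*\|\le C/\sqrt k$. The nonzero singular values of $\mathbf UPQ^*\mathbf V^*$ are those of

$$(P^*\mathbf U^*\mathbf UP)^{1/2}(Q^*\mathbf V^*\mathbf VQ)^{1/2}.$$

By (20) and polarization, they differ by $o_{\mathbb P}(1)$ from those of $\bar UPQ^*\bar V$. Letting $k\to\infty$ gives $s_j(\mathcal J_1)=s_j(\bar UM\bar V)+o_{\mathbb P}(L)$.

Finally, (16) and $\sum\|\Gamma_\ell\|^2\le C$ imply $\|\bar UM\bar V-\widehat M\|_F\le C\sqrt L$. This proves (b). $\square$

## C The edge of the reference matrix

**Proposition C.1.** *Let the $D_\ell$ be deterministic and uniformly bounded, and let the $\Pi_\ell$ be orthogonal projections of corank at most one, with $\Pi_L=I$. Suppose $L\to\infty$, $L=o(n)$, and uniformly $q_\ell\to q_*$, $\kappa_\ell\to\kappa$, $\chi_{t:s}\to1$. For $1\le i=o(n/L)$, the ratio $\lambda_i(\mathcal J_0\mathcal J_0^*)/L$ converges in probability to $e\kappa$ in the Jacobian case and to $\kappa/\xi_*$ in the NTK case.*

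Dividing each $B_\ell$ by $\sqrt{\chi_\ell}$ rescales the blocks of $\mathcal J_0$ by $1+o(1)$. We may therefore assume $\chi_\ell=1$. Put $N=n/L\to\infty$ and define

$$\Sigma_0=\frac{\Pi_0\Gamma_0\Gamma_0^*\Pi_0}L,\qquad \Sigma_\ell=\frac1nT_\ell\widetilde G_\ell\Sigma_{\ell-1}\widetilde G_\ell^*T_\ell^*+\frac{\Pi_\ell\Gamma_\ell\Gamma_\ell^*\Pi_\ell}L. \tag{21}$$

Then $\Sigma_L=\mathcal J_0\mathcal J_0^*/L$. Write $\lambda_i=\lambda_i(\Sigma_L)$.

Define $\xi(w)$ for $w\ge0$ by

$$\xi(w)=we^{-\kappa w}\quad\text{(Jacobian)},\qquad \kappa w=2\vartheta\tanh\vartheta,\quad \kappa\xi=\frac{2\vartheta^2}{\cosh^2\vartheta}\quad\text{(NTK)}.$$

In each case $\xi$ is analytic, $\xi'>0$ on $[0,w_c)$, and $\xi'(w_c)=0$. Here $w_c=1/\kappa$ and $w_c=2/\kappa$, respectively. With $x_c=\xi(w_c)$, the claim is $\lambda_i\to1/x_c$.

### C.1 Moments on the scale of the edge

Put $p_j=N^{-1}\operatorname{Tr}\Sigma_\ell^j$. Consider a product $p_{j_1}\cdots p_{j_m}$ of total degree $j$, evaluated on the first summand in (21). Set $H=T_\ell^*T_\ell$.

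Wick's formula expresses its conditional expectation as a sum over pairings $\pi$ of the $2j$ copies of $\widetilde G_\ell$. Each term is $n^{-j}N^{-m}$ times a product of traces of powers of $H$ and of $\Sigma_{\ell-1}$. The pairing $\pi_0$ that joins the two neighbors of each $H$ has $j$ factors $\operatorname{Tr}H=n$. It reproduces the original product.

A pairing with $j-k$ traces of $H$ is obtained from $\pi_0$ by $k$ switches, each of which re-pairs two pairs. A switch changes the number of traces of $\Sigma_{\ell-1}$ by at most one. Such a term is therefore $O((N/n)^k)=O(L^{-k})$ times a monomial in the $p_a$ of degree $j$.

For $k=1$, two positions in the same trace admit exactly one switch that splits that trace. It has coefficient $\kappa_\ell N/n=\kappa_\ell/L$. All other single switches have coefficient $O(1/n)=o(1/L)$.

In the NTK case, the second summand in (21) is positive semidefinite with norm $O(L^{-2})$. It increases $p_1$ by $(1+o(1))/L$. For $j\ge2$, it changes $p_j$ by $O(L^{-2})(1+\sum_{a<j}p_a)$.

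The expectations of all monomials of degree at most $j$ thus satisfy a finite linear recursion. Up to an error $o(1/L)$ times their maximum per step, it is the Euler scheme for the linear system induced on monomials by

$$\dot m_j=\frac{\kappa j}2\sum_{a=1}^{j-1}m_am_{j-a}+\mathbf 1_{j=1}\mathbf 1_{\rm NTK},\qquad m_j(0)=\mathbf 1_{j=1}\mathbf 1_{\rm Jacobian}.$$

Gronwall's inequality gives convergence of these expectations to the corresponding products of the $m_j(1)$. Applying this to $p_j$ and $p_j^2$ shows that, at layer $L$,

$$p_j\longrightarrow m_j:=m_j(1)\quad\text{in probability},\qquad m_1=1. \tag{22}$$

The series $\mathsf m(t,x)=\sum_jm_j(t)x^j$ solves

$$\partial_t\mathsf m=\kappa x\,\mathsf m\,\partial_x\mathsf m+x\mathbf 1_{\rm NTK}.$$

Its characteristics satisfy $\dot x=-\kappa x\mathsf m$ and $\dot{\mathsf m}=x\mathbf 1_{\rm NTK}$. In the Jacobian case they are $(x,\mathsf m)=(we^{-\kappa wt},w)$. In the NTK case they are

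$$\kappa x=2\vartheta^2/\cosh^2(\vartheta t),\qquad \kappa\mathsf m=2\vartheta\tanh(\vartheta t).$$

These give a solution analytic near $x=0$, whose coefficients must be the $m_j(t)$. Hence $\mathsf m(x):=\mathsf m(1,x)$ is the local inverse of $\xi$.

This inverse continues analytically along $[0,x_c)$, and its derivative diverges at $x_c$. Since $m_j\ge0$, Pringsheim's theorem gives

$$\limsup_jm_j^{1/j}=1/x_c. \tag{23}$$

### C.2 The expected spherical integral

Let $H_k$ be the coefficient of $x^k$ in $\det(I-x\Sigma_L)^{-1/2}$. For a standard Gaussian vector $g$,

$$H_k=\mathbb E_g(g^*\Sigma_Lg/2)^k/k!.$$

We claim that, for $k=\lfloor wN/2\rfloor$,

$$\limsup\frac2N\log\mathbb EH_k\le-\int_0^w\log\xi(u)\,du. \tag{24}$$

By (13), $g^*\Sigma_Lg$ has the law of $N\sum_\ell\omega_\ell'\rho_{L:\ell}$, with $\rho_0=\|\Pi_0g_0\|^2/n$. In the Jacobian case $\omega'$ is a unit mass at zero. In the NTK case $\omega'_\ell=(1+o(1))/L$ for $\ell\ge1$. Let $\omega$ be $\delta_0$ or Lebesgue measure on $[0,1]$, respectively.

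Expand the $k$th power and apply (14). If $F_k$ is the empirical distribution function of $k$ independent samples from $\omega$, the result is

$$\mathbb EH_k\le e^{o(N)}\frac{(N/2)^k}{k!}\,\mathbb E\exp\Big(\frac{\kappa k^2}N\int_0^1F_k^2\Big).$$

By Sanov's theorem and Varadhan's lemma, the left side of (24) is at most

$$\psi(w)=w\log\frac ew+\max_p\Big\{\frac{\kappa w^2}2\int_0^1F_p^2-w\,\mathrm{KL}(p\|\omega)\Big\}.$$

The maximum is over probability measures on $[0,1]$, and $F_p$ is the distribution function of $p$. For $\omega=\delta_0$ we get $\psi'(w)=-\log w+\kappa w=-\log\xi(w)$.

For Lebesgue measure, a maximizer exists by compactness. Since $\int F_p^2$ is convex in $p$, it also maximizes the functional obtained by linearizing this term. It therefore has a density satisfying

$$\log p(t)=\log p(1)+\kappa w\int_t^1F_p.$$

Thus $(\log p)''=-\kappa wp$ and $(\log p)'(0)=0$. The unique solution of mass one is $\kappa wp(t)=2\vartheta^2/\cosh^2(\vartheta t)$, with $\kappa w=2\vartheta\tanh\vartheta$.

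Integrating the last display against $p$ gives $\mathrm{KL}(p\|\omega)=\log p(1)+\kappa w\int F_p^2$. Differentiating $\psi$ at its unique maximizer then gives $\psi'(w)=-\log(wp(1))=-\log\xi(w)$. Since $\psi(0+)=0$, Equation (24) follows in both cases.

### C.3 Excluding an eigenvalue above the edge

Fix $0<x<x_1<x_c$, and set $\tilde\lambda_i=\min(\lambda_i,1/x_1)$ for $i\ge2$. For $j'>j$, this truncation changes $p_j$ by at most $x_1^{j'-j}p_{j'}$. By (22) and (23),

$$N^{-1}\sum_{i\ge2}\tilde\lambda_i^j\to m_j$$

for each $j$. These sums are also at most $x_1^{1-j}p_1$, so their power series at $x$ converge. For $\mathcal Z(x)=\prod_{i\ge2}(1-x\tilde\lambda_i)^{-1/2}=\sum_a\widetilde H_ax^a$, we obtain in probability

$$\frac2N\log\mathcal Z(x)\to\sum_j\frac{m_jx^j}j=\int_0^{\mathsf m(x)}\log\frac x{\xi(u)}\,du,\qquad \frac2N\frac{x\mathcal Z'(x)}{\mathcal Z(x)}\to\mathsf m(x)<w_c.$$

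Take $k=\lfloor w_cN/2\rfloor$. The probability weights $\widetilde H_ax^a/\mathcal Z(x)$ have mean $x\mathcal Z'(x)/\mathcal Z(x)$. Markov's inequality gives $\sum_{a\le k}\widetilde H_ax^a\ge c\mathcal Z(x)$ with probability tending to one, for a constant $c>0$.

The coefficient of $y^a$ in $(1-y)^{-1/2}$ is at least $1/(2a+1)$. On $\{\lambda_1\ge1/x\}$ it follows that $x^kH_k\ge c\mathcal Z(x)/(2k+1)$, and hence

$$\frac2N\log(x^kH_k)\ge\int_0^{\mathsf m(x)}\log\frac x{\xi(u)}\,du-o_{\mathbb P}(1).$$

On the other hand, (24) and Markov's inequality give

$$\frac2N\log(x^kH_k)\le\int_0^{w_c}\log\frac x{\xi(u)}\,du+o_{\mathbb P}(1).$$

The second integral is strictly smaller, since $\xi>x$ on $(\mathsf m(x),w_c)$. Therefore $\mathbb P(\lambda_1\ge1/x)\to0$.

For the lower bound, use $p_j\le\lambda_i^{j-1}p_1+i\lambda_1^j/N$. Since $i=o(N)$, we get $\lambda_i^{j-1}\ge m_j-o_{\mathbb P}(1)$ for each $j$. Equation (23) completes the proof of Proposition C.1. $\square$

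## D Proofs of the main results

**Proof of Theorem 3.1.** Suppose $V'<1$. Lemma A.1 and (10) verify, in probability, the hypotheses of Propositions 3.4(a) and C.1. The singular values of $\mathcal J$ and $\mathcal J_0$ differ by $o_{\mathbb P}(\sqrt L)$, which gives (3).

Suppose instead that $\phi$ is homogeneous. Then (2) forces $\sigma_b=0$. The sequence $q_\ell/q_*$ is a product of independent factors with mean one and variance $O(1/n)$, so it tends uniformly to one. We may replace $q_\ell$ by $q_*$ in (1).

We use the sign symmetry of Hanin & Nica (2020). Take independent uniform sign vectors $\varepsilon_\ell$ and independent copies $\widetilde W_\ell$ of the weights. Set $S_0=I$. Choose diagonal sign matrices $S_\ell$ recursively so that $W_\ell=S_\ell\widetilde W_\ell S_{\ell-1}$ satisfies $\operatorname{sign}(W_\ell h_{\ell-1})=\varepsilon_\ell$. This is possible outside the negligible event that some $h_\ell$ vanishes.

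Given the past and $\widetilde W_\ell$, the matrix $S_\ell$ is uniform, so the $W_\ell$ have the correct joint law. The gates $D_\ell=\operatorname{diag}\phi'(\varepsilon_\ell)$ are independent of the $\widetilde W_\ell$. The sign matrices cancel in (1), apart from conjugation by $S_L$. Finally, the $\chi_\ell$ computed with $\Pi_\ell=I$ are independent with mean one and variance $O(1/n)$. Proposition C.1 applies. $\square$

**Proof of Theorem 3.2.** On $\mathcal S_n$, Lemma A.2 and (10) give the hypotheses of Proposition 3.4(b), with probability arbitrarily close to one when $C$ is large.

View $\widehat M$ as a step kernel on $[0,1]^2$. The associated integral operator has singular values $s_j(\widehat M)/L$. Under a coupling in which $X^n\to X$ uniformly, (10) and (11) show that this kernel converges in $L^2$, in probability, to the kernel in (5). Singular values are continuous in Hilbert–Schmidt norm, which proves (6). The probability $\mathbb P(\zeta>1)$ is positive because uniformly small noise cannot cause explosion by time one.

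If $\theta=0$, then (11) gives $\chi_{t:s}\to1$, so Proposition C.1 applies. The rank bound gives

$$s_{2L+1}(\mathcal J_0)\le s_{L+1}(\mathcal J)\le s_1(\mathcal J_0).$$

Since $2L+1=o(n/L)$, this proves (b).

For (c), let $\zeta_1$ be the explosion time with $\theta=1$. It is almost surely finite by Feller's test, and Brownian scaling gives $\zeta\overset d=\theta^{-1/3}\zeta_1$. Apply (a) to the first $\lfloor(\theta n)^{1/3}\rfloor$ layers. This gives $\limsup\mathbb P(\mathcal S_n)\le\mathbb P(\zeta_1>\theta^{1/3})$ for every $\theta$. Let $\theta\to\infty$. $\square$

**Proof of Corollary 3.3.** If $\theta=0$, then $Y=0$, $\Omega_J=1$ and $\Omega_\Theta(s)=s$. Substitute $f=\sqrt\Omega F$ in $\mathcal K^*\mathcal Kf=\alpha^2\beta^2\lambda f$. The equation becomes

$$\lambda F''=-\Omega F,\qquad F'(0)=F(1)=0.$$

The solutions with $F'(0)=0$ are $\cos(s/\sqrt\lambda)$ and $\sqrt s\,J_{-1/3}(2s^{3/2}/(3\sqrt\lambda))$, respectively. The condition at one proves (a).

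For (b), $\mathcal K_Jf=\alpha\beta e^{\chi'Y(1)/2}u$, where $u'-\nu Xu=f$ and $u(0)=0$. The min–max principle gives the formula for $s_j(\mathcal K_J)$.

When $\theta>0$, every continuous path starting at zero lies in the support of $X$, since (4) has additive nondegenerate noise. Choose paths that vanish on $[0,1/2]$ and have $Y(1)$ arbitrarily large. Since $\beta>0$ implies $\chi'>0$, the compressions of both operators to $[0,1/2]$ then have arbitrarily large norm. $\square$

**Proof of Theorem 3.5.** Put $K=\Theta/(\bar qL)$. For an independent $d\times n$ standard Gaussian matrix $G$,

$$\Theta^{\rm out}/(q_*L)=GKG^*/n+o_{\mathbb P}(1).$$

Bernstein's inequality and a net of the unit sphere in $\mathbb R^d$ give, for deterministic $A\succeq0$,

$$\mathbb E\|GAG^*-(\operatorname{Tr}A)I_d\|\le C\big(\sqrt{d\,\|A\|\operatorname{Tr}A}+d\|A\|\big). \tag{25}$$

In the first setting, $\|K\|=O_{\mathbb P}(L)$ and $\operatorname{Tr}K/n\to1$. The trace limit follows from Proposition 3.4, or from (22) in the homogeneous case. Equation (25) proves the claim.

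In the second setting, $\operatorname{Tr}K/n\Rightarrow\Omega_\Theta(1)$ jointly with (6). Split $K=K'+K''$, where $K'$ contains the top $k$ eigenvalues. Since $d\to\infty$, the nonzero eigenvalues of $GK'G^*/n$ are $(1+o_{\mathbb P}(1))\,d\lambda_j(K)/n$. They converge to $\gamma s_j(\mathcal K_\Theta)^2$.

Also $\operatorname{Tr}K'/n\to0$ and $d\|K''\|/n\Rightarrow\gamma s_{k+1}(\mathcal K_\Theta)^2$. Apply (25) to $K''$ and let $k\to\infty$. Compactness of $\mathcal K_\Theta$ completes the proof. $\square$

**Proof of Corollary 4.1.** At fixed depth, (7) shows that each $A_\ell$ differs by rank at most one from $\sigma_wD_\ell\widetilde G_\ell/\sqrt n$. The limiting spectral distributions therefore depend only on $\sigma_w$, $q_*$ and the law of $\phi'(z)$. The shift preserves all three.

For GELU, $\mathbb E\phi(\sqrt qZ)=q/\sqrt{2\pi(1+q)}$ has positive derivative in $q$. The shifted variance map has slope

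$$1-2c\sigma_w^2\,\partial_q\mathbb E\phi(\sqrt qZ)\big|_{q=q_*}<1.$$

Apply Theorem 3.1 to $\phi-c$ and Corollary 3.3(a) to $\phi$. $\square$
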